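# Input Selectivity as Nonlinear Approximation: One Mamba Layer Retains a Near-Best Haar Approximation of Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A State-Space Model (SSM) compresses its input into a state of fixed size. Huang et al. (2025) showed that the selective layer of Mamba (S6) can project onto Haar wavelets, but their weights must be tuned to the locations of the discontinuities. We show that selectivity makes this tuning unnecessary. For signals of length $T$ with $V$ levels, we prove that: (i) one S6 layer with fixed weights, complex eigenvalues and $n\operatorname{polylog}(TV)$ bits of state determines *every* input as accurately as its best $n$-term Haar approximation, up to an absolute constant, in all $\ell_p$ norms at once; (ii) with real eigenvalues, $O(n\log V)$ state entries give this guarantee in $\ell_\infty$, with a polynomial-time decoder; (iii) for every $p>1$, no layer with input-independent transitions matches (i), whatever its embedding, short convolution or positional encoding. Such layers need $\Omega(n^{4/3})$ bits in $\ell_2$ and $T^{\Omega(1)}$ bits in $\ell_\infty$. Linear layers need $\Omega(T)$ bits in $\ell_2$.

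## 1 Introduction

The HiPPO theory of SSMs (Gu et al., 2020) judges a state by how well the past input can be reconstructed from it. For HiPPO and S4D (Gu et al., 2022), the state consists of projections onto functions fixed in advance. Mamba (Gu & Dao, 2023) lets the step size depend on the current token, so that the model can decide what to keep. We ask what this adds to the quality of the reconstruction.

Huang et al. (2025) proposed an answer based on wavelets. With Positional Encoding (PE), S6 can project onto Haar wavelets, which approximate discontinuous functions much better than Fourier modes do. However, that advantage comes from choosing the wavelets *after seeing the function* (DeVore, 1998). In their construction the choice is made by whoever sets the weights, and the step size reads only the position. Two questions remain: (i) can a layer with fixed weights make this choice itself, for each input? (ii) does it need an input-dependent step size to do so?

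The first question is not straightforward. The step size sees one token and cannot read the state. It therefore cannot compare wavelet coefficients, or notice that a slow drift has ended a segment. We nevertheless answer both questions positively:

- We construct step sizes under which a long, noisy segment collapses to almost a single point of the layer's internal time (Sec. 4.1).
- We prove that one S6 layer, without convolution or PE, competes with the best $n$-piece approximation of every input in every $\ell_p$. Its memory is optimal up to logarithms (Sec. 4.2).
- We obtain the $\ell_\infty$ guarantee with real eigenvalues and a number of states independent of $T$ (Sec. 4.3).
- We show that a single layer needs input-dependent transitions to achieve near-linear memory exactly when $p>1$ (Sec. 5).

## 2 Related Work

**SSMs as Function Approximators.** The closest work is Huang et al. (2025), from which we take the Haar benchmark and the idea of freezing time. Solozabal et al. (2026) build SSMs from wavelet frames and compare $N$-term rates of wavelets and polynomials. The view of gating as a time warp appears in Tallec & Ollivier (2018), and Goffinet et al. (2026) use it to make HiPPO adaptive. To our knowledge, no earlier work compares the state of a fixed selective layer with the best approximation of each input.

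**Expressivity of Selective Layers.** Cirone et al. (2024) study which functionals selective SSMs approximate, Sarrof et al. (2024) which languages they recognize, and Zubić et al. (2026) their limits on function composition. Our subject is instead the accuracy of lossy compression.

**Instance-Optimal Sketching.** Near-best piecewise-constant approximations can be maintained by streaming algorithms that inspect their own state (Guha et al., 2001). Randomized linear sketches also give near-best approximations, with high probability for each fixed input (Gilbert et al., 2002; Backurs et al., 2016). For a fixed linear map and *all* inputs, Cohen et al. (2009) showed that $\ell_2$ instance optimality requires $\Omega(T)$ measurements. Our Thm. 3(a) is a finite-precision version of their argument. Thm. 1 shows that one selective recurrence escapes this barrier.

## 3 Preliminaries: SSM States as Compressed Signals

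Inputs are sequences $x\in\{0,\dots,V-1\}^T$, with $T,V\ge2$. For $1\le n\le T$, let $\Sigma_n$ be the set of real sequences that are piecewise constant with at most $n$ pieces, and put
$$\sigma_n(x)_p=\min_{f\in\Sigma_n}\|x-f\|_p .$$

An **S6 layer** embeds each token $x_t$ as $\hat{x}_t\in\mathbb R^d$. Starting from $h_0=0$, it updates a $d\times N$ state by
$$h_t=e^{\Lambda\odot(\Delta_t\otimes \mathbf 1_N)}\odot h_{t-1}+(\Delta_t\odot\hat x_t)\otimes B_t,\tag{1}$$
where $\Delta_t=\operatorname{SoftPlus}(\operatorname{Linear}(\hat x_t))$ and $B_t=\operatorname{Linear}(\hat x_t)$. The rows of $h_t$ are the *channels*. The eigenvalues in $\Lambda$ have nonpositive real part. They are real in the default Mamba, and complex in its complex variant and in Mamba-3 (Lahoti et al., 2026).

A **non-selective layer** with window $\kappa$ is any recurrence
$$h_t=A_th_{t-1}+b_t(x_{t-\kappa+1},\dots,x_t),\tag{2}$$
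with arbitrary input-independent matrices $A_t$ and arbitrary functions $b_t$. This covers S4D with any embedding, convolution and PE. It also covers linear attention, and S6 with selective $B_t$ but input-independent $\Delta_t$. The layer is **linear** if every $b_t$ is linear.

**Definition 1.** A layer is *$(n,p,C)$-optimal at precision $\beta\ge0$* if the real coordinates of $h_T(x)$ are bounded by $2^\beta$, and some decoder satisfies
$$\|x-\operatorname{Dec}(y)\|_p\le C\,\sigma_n(x)_p$$
for all $x$ and all $y$ with $\|y-h_T(x)\|_\infty\le2^{-\beta}$. If the state has $D$ real coordinates, the *memory* of the layer is $S=D(\beta+\log_2T)$ bits.

The tolerance prevents a layer from hiding the input in the digits of one number. The decoder is unrestricted, as in Cohen et al. (2009), so the definition measures what the state retains. At least $2^n$ inputs lie in $\Sigma_n$ and must be recovered exactly. Hence every layer needs $S=\Omega(n)$.

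| Layer | Memory for $\ell_2$ | Memory for $\ell_\infty$ |
|---|---|---|
| Linear (Thm. 3) | $\Omega(T)$ | $T^{\Omega(1)}$ |
| Non-selective (Thm. 3) | $\Omega(n^{4/3})$ | $T^{\Omega(1)}$ |
| S6, real eigenvalues (Thm. 2) | not determined | $\tilde O(n^2)$ |
| S6, complex eigenvalues (Thm. 1) | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |

*Table 1: Summary for constant $C$ and $\kappa$, in the parameter ranges of the theorems. Tildes hide powers of $\log(TV)$.*

## 4 Selective Layer Analysis

### 4.1 Construction: Clocks That Ignore Noise

**Colors.** We use the amplitude scales $\delta=2^j/8$ for $0\le j\le\lceil\log_2V\rceil$. At scale $\delta$, the input, read backwards, becomes a word of *colors*:
$$w^\delta_s=\lfloor x_{T-s}/\delta\rfloor \bmod 16,\qquad 0\le s<T.$$
Two colors are *close* if their cyclic distance is at most $1$, and *far* if it is at least $3$.

The *defect* $\operatorname{def}(w)$ is the least number of positions that must be declared *outliers* so that $w$ splits into at most $n$ intervals, each with pairwise close non-outlier colors. Values differing by less than $\delta$ have close colors. Thus, for every $f\in\Sigma_n$,
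$$\operatorname{def}(w^\delta)\le\#\{t:|x_t-f_t|\ge\delta/2\}.\tag{3}$$

**Channels.** We use one channel for each triple $(\delta,a,Q)$, where $a$ is a color and $Q$ is an arc of colors, none of them close to $a$. This gives $d=O(\log V)$. For constants $\tau_0,\tau_1>0$, the embedding coordinate and step size of the channel are
$$\tau_0^{-1}\mathbf 1[\text{color}=a]\qquad\text{and}\qquad\tau_0+\tau_1\mathbf 1[\text{color}\in Q].$$
We take $B_t=\mathbf 1_N$. The constant function and $\mathbf 1[\text{color}\in Q]$ are both linear in $\hat x_t$, so (1) realizes these choices exactly.

Define the *clock* $\nu_Q(s)=\#\{r<s:w_r\in Q\}$ for $0\le s\le T$. Since $a\notin Q$, unrolling (1) shows that the final state entry with eigenvalue $\lambda$ is
$$\sum_{s:\,w_s=a}\exp\big(\lambda(\tau_0s+\tau_1\nu_Q(s))\big).\tag{4}$$

On an interval containing a non-outlier $a$, the clock advances only at outliers. However irregularly the letters $a$ are placed in real time, they cluster in clock time. This creates sparsity from an input that may have $\Omega(T)$ bits of noise.

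### 4.2 One S6 Layer Is Instance Optimal in Every $\ell_p$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n,T,V$, some S6 layer with imaginary eigenvalues and*
$$d=O(\log V),\qquad N=O(n\log^{12}T),\qquad\beta=O(\log T)$$
*is $(n,p,C)$-optimal for all $1\le p\le\infty$, with a single decoder.*

*Proof sketch.* Imaginary eigenvalues turn (4) into Fourier samples in the two variables $s$ and $\nu_Q(s)$. Sparsity in clock time lets few samples determine the approximate mass and real-time median of most clusters. Medians alone do not locate a boundary between two clusters. But if $P$ is the complement of $Q$, then $s=\nu_P(s)+\nu_Q(s)$. The cluster on one side reveals $\nu_Q$, and the cluster on the other side reveals $\nu_P$. Each boundary is thus located separately, and errors do not accumulate. It follows that two words with defect at most $m$ and nearly equal states have far colors at only $O(m)$ positions. Combining the scales gives every norm. See App. B. ∎

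**Corollary 1.** *Let $T$ be a power of two, and let $\sigma_n^{\rm Haar}(x)_p$ be the error of the best $n$-term Haar approximation of $x$. One fixed S6 layer with memory $n\operatorname{polylog}(TV)$ determines, for every $x$ and $p$, an $n$-term Haar expansion $g$ with*
$$\|x-g\|_p\le(2C+1)\,\sigma_n^{\rm Haar}(x)_p .$$

*Proof.* An $n$-term expansion has at most $\min(3n+1,T)$ pieces. Apply Thm. 1 with that many pieces, and let $g$ be the best $n$-term approximation of the decoded signal $\tilde x$. Then $\|x-g\|_p\le2\|x-\tilde x\|_p+\sigma_n^{\rm Haar}(x)_p$. ∎

Every rate of nonlinear Haar approximation therefore transfers to this one layer. The weights depend on neither the signal, its smoothness class, nor the norm.

### 4.3 Real Eigenvalues Suffice for Uniform Recall

In $\ell_\infty$, Definition 1 asks for approximate recall at every position. It is a version of the Keep $n$-th task of Huang et al. (2025) in which the position is revealed only afterwards.

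**Theorem 2.** *Some S6 layer with real eigenvalues, $d=O(\log V)$ and $N=2n+1$ is $(n,\infty,84)$-optimal at precision $O(n\log T)$. Its decoder runs in time $\operatorname{poly}(T,\log V)$.*

*Proof sketch.* At scales above the noise, the entries (4) are essentially the moments of a positive measure with at most $n$ atoms. They reveal how any two non-close colors interleave. Two words with the same interleavings are nowhere far. See App. C. ∎

For example, a signal of total variation $R$ has $\sigma_n(x)_\infty\le R/(2n)$. Each of its tokens is then recalled within $42R/n$, at any sequence length.

## 5 Non-Selective Layer Analysis

Huang et al. (2025) found that convolution and gating can replace selectivity in associative recall. For our problem they cannot, even with an arbitrary decoder.

**Theorem 3.** *Fix $C\ge1$, and consider an $(n,p,C)$-optimal non-selective layer with window $\kappa$ and memory $S$. With constants depending only on $C$ and $p$:*

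*(a) If the layer is linear, $p=2$, $n\ge3$ and $V>(4C+3)T^2$, then $S=\Omega(T)$.*

*(b) If $p=\infty$, $M=\lfloor C\rfloor+1$, $n\ge3M+1$ and $V>M$, then $S=\Omega\big((T/\kappa)^{1/M}\big)$.*

*(c) If $1<p<\infty$, $V\ge n$ and $T\ge\kappa n^{2+p/2}$, then $S=\Omega\big(n^{2p/(p+1)}\big)$.*

*Proof sketch.* The final state is a sum of local terms. A pyramid of height $M$ therefore contributes $M$ separate increments, one per level. Each increment can be masked by noise of amplitude one, placed at the same level elsewhere in the sequence. The whole pyramid then becomes invisible. For finite $p$, concentration of measure makes the masking noise sparse. See App. D. ∎

**Remark 1.** The condition $p>1$ is sharp. For $p=1$, a standard compressed sensing argument gives a linear layer with memory $\tilde O(n)$ (App. D.5).

## 6 Conclusion and Future Work

An input-dependent step size turns one SSM layer into a nonlinear approximation scheme. Its state is essentially as informative as the best Haar approximation of its input, at near-optimal memory. In $\ell_2$, the gap over linear layers is exponential.

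These results concern the information in the state. They do not show that training finds the weights, or that Mamba's linear readout performs the decoding. The decoder in Thm. 1 is an exhaustive search, and its constants and logarithmic factors are large. The lower bounds concern one layer, since a second layer with an unrestricted pointwise map can compute (4) from the clocks. Efficient decoding for finite $p$, the exact exponents in Thm. 3, and smoother wavelets remain open.

## A From Colors to Signals

Both decoders produce a word $\tilde w^\delta$ at each scale. Call $\delta$ *wrong at $t$* if $\tilde w^\delta_{T-t}$ and $w^\delta_{T-t}$ are far. We combine the scales by classical coarse-to-fine phase unwrapping.

**Lemma 1.** *From the words $\tilde w^\delta$ one can efficiently compute $\tilde x$ with the following property. If no scale is wrong at $t$, then $\tilde x_t=x_t$. Otherwise $|\tilde x_t-x_t|\le42\delta$, where $\delta$ is the largest wrong scale.*

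*Proof.* Start from $y=V/2$. For each $\delta$ in decreasing order, move $y$ to the nearest point of $\delta(\tilde w^\delta_{T-t}+\frac12+16\mathbb Z)$. Finally round $y$ to the nearest integer.

At the top scale, $|y-x_t|\le5\delta$. Suppose this holds before a scale $\delta$ that is not wrong. The progression then contains a point within $2.5\delta$ of $x_t$. That point is within $7.5\delta<8\delta$ of $y$, so it is chosen, and the invariant passes to $\delta/2$.

If no scale is wrong, the error before rounding is at most $2.5/8<1/2$. Otherwise, from the largest wrong scale onwards, $y$ moves by at most $8\delta+4\delta+\dots\le16\delta$. The error is then at most $21\delta$, and rounding at most doubles it. ∎

## B Proof of Theorem 1

Let $L$ be the power of two in $[16T,32T)$, and write $\hat v(\omega)=\sum_\nu v(\nu)e^{-\mathrm i\omega\nu}$.

### B.1 Frequencies for Real Time

**Lemma 2.** *There are a set $\Theta\subset\frac{2\pi}{L+1}\mathbb Z$ of size $O(\log^3T)$, a number $1\le A=O(\log T)$, and coefficients with $\sum_\theta|c_\theta|\le A$, such that*
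$$\Big|\mathbf 1[u\ge0]-\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta u}\Big|\le\frac1{40}\qquad\text{for all integers }|u|<T.$$

*Proof.* We use Maurey's sampling argument. The indicator of $\{0,\dots,T-1\}$ on $\mathbb Z_{L+1}$ equals $\mathbf 1[u\ge0]$ for $|u|<T$. Its $k$-th Fourier coefficient is $O(1/(1+|k|))$ for $|k|\le L/2$. The absolute values of the coefficients therefore sum to some $A$ with $1\le A=O(\log T)$.

Sampling a frequency in proportion to these absolute values gives an unbiased estimator of modulus $A$. By Hoeffding's inequality and a union bound over $u$, some average of $O(A^2\log T)$ samples has the stated accuracy. ∎

### B.2 Frequencies for Clock Time

We use the following consequence of the restricted isometry property of partial Fourier matrices (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Thms. 12.31 and 6.13).

**Fact 1.** *For all $J,q\ge1$ there is a set $\Omega$ of $O(q\log^4(2J))$ frequencies of the unnormalized length-$J$ discrete Fourier transform $\mathcal F$ such that, for all $z\in\mathbb C^J$ and all index sets $F$ with $|F|\le q$,*
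$$\|z_F\|_2\le q^{-1/2}\|z_{F^c}\|_1+C_1\max_{\omega\in\Omega}|\mathcal Fz(\omega)|,$$
*where $C_1$ is absolute.* (If $2q>J$, take all frequencies and use Parseval's identity.)

For a power of two $\ell\le2T$, put $\rho=\ell-1$. The *cells* are the intervals $[i\ell,i\ell+\rho]$ with $0\le i\ell<T$. The next lemma filters and subsamples, as in sparse Fourier algorithms (Hassanieh et al., 2012).

**Lemma 3.** *There are $\Omega\subset\frac{2\pi}L\mathbb Z$ of size $O(n\log^9T)$ and $\eta=T^{-O(1)}$ with the following property. For each $\ell$ there is a window $\chi:\mathbb Z\to[0,1]$, equal to $1$ on $[0,\rho]$ and to $0$ outside $[-\rho,2\rho]$, such that*
$$\sum_{i\in E}\Big|\sum_\nu v(\nu)\chi(\nu-i\ell)\Big|\le\frac{\|v_{\rm out}\|_1+1}{80A}.$$
*Here $E$ is any set of at most $6n$ cells, $v:\{0,\dots,T-1\}\to\mathbb C$ is any function with $\|v\|_1\le2T$ and $|\hat v|\le\eta$ on $\Omega$, and $v_{\rm out}$ is the part of $v$ outside the cells of $E$.*

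*Proof.* Let $k=\Theta(\log T)$ be an integer chosen below.

**Step 1: The window.** If $\ell<4k$, put $g=1$ and $Y=0$. Otherwise, let $g$ be the largest power of two not exceeding $\ell/(2k)$, and let $Y$ be a sum of $k$ independent uniform variables on $\{0,\dots,2g-1\}$. In both cases $g$ divides $\ell$, $\ell/g\le4k$, and $0\le Y\le\rho$.

The function $\chi(u)=\Pr[|u-Y|\le\rho]$ has the required shape, and $|\hat\chi|\le2\ell$. If $g>1$ and $\pi/g\le|\xi|\le\pi$, then
$$|\hat\chi(\xi)|\le2\ell\,\big(2g|\sin(\xi/2)|\big)^{-k}\le2\ell\,2^{-k}.$$

**Step 2: Subsampling.** Put $z_j=\sum_\nu v(\nu)\chi(\nu-jg)$. This vanishes unless $-L/2\le jg<L/2$, so we regard $z$ as a vector of length $L/g$. Index its frequencies by $\omega\in\frac{2\pi}L\mathbb Z\cap(-\pi/g,\pi/g]$. With $\omega_r=\omega+2\pi r/g$, the aliasing formula reads
$$\mathcal Fz(\omega)=\sum_jz_je^{-\mathrm i\omega jg}=\frac1g\sum_{r=0}^{g-1}\hat\chi(-\omega_r)\,\hat v(\omega_r).$$
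For $r\ne0$, the point $\omega_r$ has distance at least $\pi/g$ from $2\pi\mathbb Z$. Hence
$$|\mathcal Fz(\omega)|\le4T\big(|\hat v(\omega)|+2T2^{-k}\big).$$

**Step 3: Sparsity.** Let $F=\{j:|jg-i\ell|<2\ell\text{ for some }i\in E\}$, so that $|F|\le96nk$. Windows with $j\notin F$ miss all cells of $E$. Each $\nu$ lies in at most $3\ell/g\le12k$ windows. Thus $\|z_{F^c}\|_1\le12k\|v_{\rm out}\|_1$.

Apply Fact 1 with $q=\lceil6n(960kA)^2\rceil$, and let $\Omega$ be the union of the resulting sets over all $\ell$. By Cauchy–Schwarz,
$$\sum_{i\in E}|z_{i\ell/g}|\le\sqrt{6n}\,\|z_F\|_2\le\frac{\|v_{\rm out}\|_1}{80A}+4C_1T\sqrt{6n}\,(\eta+2T2^{-k}).$$
Since $n\le T$, suitable $k=\Theta(\log T)$ and $\eta=T^{-O(1)}$ make the last term at most $1/(80A)$. Finally, $q=O(n\log^4T)$ and there are $O(\log T)$ values of $\ell$. This gives $|\Omega|=O(n\log^9T)$. ∎

**The layer.** Take $\tau_0=2\pi/(L+1)$ and $\tau_1=2\pi/L$. For each $(\theta,\omega)\in\Theta\times\Omega$, the Chinese remainder theorem gives an integer $r$ with $r\tau_0\equiv\theta$ and $r\tau_1\equiv\omega \pmod{2\pi}$. With $\lambda=-\mathrm ir$, the entry (4) becomes
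$$\sum_{s:\,w_s=a}e^{-\mathrm i(\theta s+\omega\nu_Q(s))}.\tag{5}$$
So $N=|\Theta||\Omega|=O(n\log^{12}T)$, and all entries are bounded by $T$.

### B.3 Two Clocks Locate a Boundary

Fix words $w,w'$, far colors $a,b$, and a cell length $\ell$. Primes refer to $w'$. Let $P=\{a-1,a,a+1\}$, and let $Q$ be its complement. Both $(a,Q)$ and $(b,P)$ are channels, and
$$\nu_P(s)+\nu_Q(s)=s=\nu'_P(s)+\nu'_Q(s).\tag{6}$$
Define measures on positions by
$$\alpha_i(s)=\mathbf 1[w_s=a]\,\chi(\nu_Q(s)-i\ell),\qquad\gamma_j(s)=\mathbf 1[w_s=b]\,\chi(\nu_P(s)-j\ell),$$
and define $\alpha_i',\gamma_j'$ likewise. Write $|\alpha|$ for total mass. Two measures are *matched* if
$$\max_z\big|\alpha[0,z]-\alpha'[0,z]\big|\le\frac{|\alpha|+|\alpha'|}{20}.$$
Let $X_{ij}$ be the set of positions $s$ such that $w_s=a$, $w'_s=b$, $\nu_Q(s)$ lies in cell $i$, and $\nu_P'(s)$ lies in cell $j$.

**Lemma 4.** *If $\alpha_i,\alpha_i'$ are matched and $\gamma_j,\gamma_j'$ are matched, then $|X_{ij}|\le20\rho$.*

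*Proof.* Suppose that $X=|X_{ij}|>20\rho$. Note that $|\alpha_i|\ge X$ and $|\gamma'_j|\ge X$.

**Step 1: Common intervals.** Matching gives $|\alpha'_i|\le\frac{21}{19}|\alpha_i|$, so the two distribution functions differ by at most $|\alpha_i|/8$. Let $u$ be a median of $\alpha_i$. Then both $\alpha_i$ and $\alpha_i'$ give mass at least $X/4$ to each of $[0,u]$ and $[u,T]$.

Put $r=\lceil X/4\rceil$. Positions have weight at most one, so each measure has a support point $\le u-r+1$ and a support point $\ge u+r-1$. Clocks are monotone, and the $Q$-clock does not advance on a letter $a$. Therefore
$$\nu_Q,\nu_Q'\in[i\ell-\rho,\,i\ell+2\rho]\quad\text{on }U=[u-r+1,\,u+r].$$
The same argument with a median $v$ of $\gamma_j'$ gives
$$\nu_P,\nu_P'\in[j\ell-\rho,\,j\ell+2\rho]\quad\text{on }W=[v-r+1,\,v+r].$$
Both intervals have length $2r-1\ge X/4>5\rho$.

**Step 2: Localization.** The setting is symmetric under exchanging $(w,a,Q,i,u)$ with $(w',b,P,j,v)$, so assume $u\le v$. Let $s\in X_{ij}$. Then $\nu_Q(s+1)\le i\ell+\rho$ and $\nu'_P(s)\ge j\ell$.

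Suppose $s+1>\max W$. Then $W\subset[\min U,s+1]$, so $\nu_Q$ grows by at most $2\rho$ on $W$. Also $\nu_P$ grows by at most $3\rho$ there. By (6), $W$ has length at most $5\rho$, which is false. Hence $s+1\le\max W$, and (6) gives
$$s+1\le(i+j)\ell+3\rho.$$

Suppose $s<\min U$. Then $U\subset[s,\max W]$, so $\nu_P'$ grows by at most $2\rho$ on $U$, and $\nu_Q'$ by at most $3\rho$. This is again impossible. Hence $s\ge\min U$, and (6) gives
$$s\ge(i+j)\ell-\rho.$$

These bounds leave at most $4\rho$ values of $s$, contradicting $X>20\rho$. The argument includes the case $\rho=0$. ∎

### B.4 Close States Imply Few Far Positions

**Lemma 5.** *Let $w,w'$ have defect at most an integer $m\le T$. If all their entries (5) differ by at most $\eta$, then $w_s$ and $w'_s$ are far for at most $C_0m$ positions $s$, where $C_0=256\cdot484$.*

*Proof.* Let $\ell$ be the least power of two with $\ell\ge\max(1,m/n)$. Then $\ell\le2T$ and $\rho\le2m/n$. Fix far colors $a,b$, and first consider the channel $(a,Q)$.

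**Step 1: Few cells are occupied.** Take one of the $n$ intervals of $w$, with $m'$ outliers. If it contains a non-outlier $a$, all its letters from $Q$ are outliers. The clock then meets at most $2+m'/\ell$ cells on this interval.

Summing over intervals, the non-outlier letters $a$ of $w$ occupy at most $2n+m/\ell\le3n$ cells. Let $E$ consist of these cells and the corresponding cells for $w'$. Then $|E|\le6n$, and each word has at most $m$ letters $a$ with clock value outside $E$.

**Step 2: Most letters lie in matched cells.** For $\theta\in\Theta$, put
$$v_\theta(\nu)=\sum_{s:\,w_s=a,\ \nu_Q(s)=\nu}e^{-\mathrm i\theta s}-\sum_{s:\,w'_s=a,\ \nu'_Q(s)=\nu}e^{-\mathrm i\theta s}.$$
For $\omega\in\Omega$, the value $\hat v_\theta(\omega)$ is a difference of entries (5). So Lemma 3 applies, with $\|v_{\rm out}\|_1\le2m$. Writing $e_{i,\theta}=\big|\sum_s(\alpha_i-\alpha'_i)(s)e^{-\mathrm i\theta s}\big|$, it gives
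$$\sum_{i\in E}e_{i,\theta}\le\frac{2m+1}{80A}.$$
By Lemma 2 with $u=z-s$,
$$\big|\alpha_i[0,z]-\alpha_i'[0,z]\big|\le\sum_\theta|c_\theta|e_{i,\theta}+\frac{|\alpha_i|+|\alpha_i'|}{40}.$$
An unmatched cell thus satisfies $|\alpha_i|+|\alpha_i'|\le40\sum_\theta|c_\theta|e_{i,\theta}$. The total mass of unmatched cells in $E$ is therefore at most $m+\frac12$.

Each letter has weight one in its own cell, and letter counts are integers. So in each word, all but $2m$ letters $a$ lie in matched cells of $E$. The same holds for the letters $b$ in channel $(b,P)$, with a set $E'$ of at most $6n$ cells.

**Step 3: Counting.** All but $4m$ positions with $(w_s,w'_s)=(a,b)$ lie in a set $X_{ij}$ with matched $i\in E$ and $j\in E'$. Both cell indices are nondecreasing in $s$, so at most $12n$ of these sets are nonempty. By Lemma 4, the number of such positions is at most
$$4m+12n\cdot20\rho\le484m.$$
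Now sum over the at most $256$ pairs $(a,b)$. ∎

### B.5 The Decoder

Choose $\beta=O(\log T)$ with $2^\beta\ge\max(T,4/\eta)$. At each scale, consider all words whose entries (5) are within $2^{-\beta}$ of the given vector in every real coordinate. Let $\tilde w^\delta$ be one of least defect.

The true word qualifies. By Lemma 5, scale $\delta$ is therefore wrong at no more than $C_0\operatorname{def}(w^\delta)$ positions. Apply Lemma 1. For $f\in\Sigma_n$ and $1\le p<\infty$, inequality (3) gives
$$\|x-\tilde x\|_p^p\le C_0\sum_t\ \sum_{\delta\le2|x_t-f_t|}(42\delta)^p\le2C_0\,84^p\,\|x-f\|_p^p.$$
Taking $p$-th roots proves the theorem with $C=168\,C_0$. The output $\tilde x$ does not depend on $p$, so the case $p=\infty$ follows by taking the limit. ∎

## C Proof of Theorem 2

Use the eigenvalues $0,-1,\dots,-2n$, and set
$$\eta=\tfrac1{16}(6T)^{-3n},\qquad\tau_0=\frac{\eta}{4nT^2},\qquad e^{-\tau_1}=1-\frac1T,\qquad\beta=\lceil\log_2(2/\eta)\rceil.$$
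Fix a scale $\delta>2\sigma_n(x)_\infty$. By (3), $w=w^\delta$ has defect zero.

**Step 1: Recovering the clock values.** We use the classical positivity argument for sparse moment problems (see Donoho & Tanner, 2005). For non-close colors $a,b$, let $\mu$ place a unit mass at $(1-1/T)^{\nu_{\{b\}}(s)}$ for each $s$ with $w_s=a$. It has at most $n$ atoms $u_i$. They lie on the grid $\{(1-1/T)^\nu:0\le\nu<T\}$, whose spacing is at least $1/(3T)$.

The entries (4) differ from the moments of $\mu$ of orders $0,\dots,2n$ by at most $2nT^2\tau_0=\eta/2$. The decoder thus knows these moments within $\eta$. By linear programming, it finds a nonnegative measure $\mu'$ on the grid that fits the data within $\eta$. The moments of $\mu'-\mu$ are then at most $2\eta$ in absolute value.

The polynomial $\prod_i(u-u_i)^2$ has coefficient $\ell_1$ norm at most $4^n$. It vanishes on the support of $\mu$, and is at least $(3T)^{-2n}$ on the rest of the grid. So $\mu'$ has mass at most $2\eta(6T)^{2n}$ off that support.

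The Lagrange polynomials of the nodes $u_i$ have coefficient $\ell_1$ norm at most $(6T)^n$. Integrating them gives
$$|\mu'(u_i)-\mu(u_i)|\le2\eta(6T)^n+2\eta(6T)^{3n}\le\tfrac14.$$
Rounding $\mu'$ to integer masses therefore recovers $\mu$.

**Step 2: Assembling a word.** Name each letter by its color and its rank among letters of that color. Step 1 gives the number of letters of each color, and the relative order of any two letters with non-close colors. These constraints, together with the rank orders, are acyclic because $w$ satisfies them. A topological sort produces a word $\tilde w$ that also satisfies them. This is reconstruction up to partial commutation, as in Cori & Perrin (1985).

**Step 3: The words are nowhere far.** Suppose position $s$ holds the letter $A$ in $w$ and the letter $B$ in $\tilde w$, with far colors. These letters have the same relative order in both words. By symmetry, assume $A$ precedes $B$.

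Let $G$ be any of the $s+1$ letters at or before $A$ in $w$. Its color cannot be close to both the color of $A$ and the color of $B$.

- If it is not close to that of $B$, then $G$ precedes $B$ in both words.
- Otherwise it is not close to that of $A$. Then $G$ precedes $A$, and hence $B$, in both words.

So $s+1$ letters precede $B$ in $\tilde w$. But exactly $s$ do, a contradiction.

The decoder runs this procedure at every scale, and outputs an arbitrary word when it fails. Only scales $\delta\le2\sigma_n(x)_\infty$ can be wrong. Lemma 1 gives error at most $84\,\sigma_n(x)_\infty$. The linear programs have rational coefficients of polynomial size, so decoding takes polynomial time. ∎

## D Proof of Theorem 3

Since $S\ge1$, we may assume that the quantity inside each $\Omega(\cdot)$ is large in terms of $C$ and $p$. Entropies are in bits.

In each part, the state will be a fixed vector plus a sum of at most $T^4$ *increments*. Each increment is a difference of two final states, so its coordinates are bounded by $2^{\beta+1}$. Round all increments to the grid of spacing $2^{-\beta}T^{-4}$. The rounded sums are within $2^{-\beta}$ of the true sums, and they take at most $2^{S_0}$ values for some $S_0=O(S)$. From now on, all increments are rounded.

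If $x,x'$ have the same rounded sum, the decoder must succeed for both on one common vector. Hence
$$\|x-x'\|_p\le C\big(\sigma_n(x)_p+\sigma_n(x')_p\big).\tag{7}$$

### D.1 Linear Layers: Part (a)

Here the sum is $\sum_tx_t\phi_t$. Choose a maximal set $F$ of positions whose increments $\phi_t$ have distinct subset sums. Then $|F|\le S_0$. By maximality, each $t\notin F$ yields a vector $v^t\in\{-1,0,1\}^T$, supported on $F\cup\{t\}$, with $v^t_t=1$ and $\sum_sv^t_s\phi_s=0$.

These vectors span a subspace of codimension $|F|$. The squared distances of the standard basis vectors to it sum to $|F|$. So some basis vector $e_{t_0}$ is within $\sqrt{S_0/T}$ of it.

Put $H=(4C+2)T^2$. Project $He_{t_0}$ onto the subspace, and round its coefficients in the basis $(v^t)$ to integers. This gives an integer vector $v=He_{t_0}+e$ with
$$\sum_sv_s\phi_s=0,\qquad\|e\|_2\le H\sqrt{S_0/T}+T^2,\qquad\|v\|_\infty\le H+T^2<V.$$
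The positive and negative parts of $v$ are inputs with the same rounded sum. Each involves at most $(4C+3)T^3\le T^4$ increments, and each is within $\|e\|_2$ of $\Sigma_3$. By (7), $H-\|e\|_2\le2C\|e\|_2$. Therefore $S_0\ge T/(4C+2)^2$. ∎

### D.2 Masking a Pyramid

Unrolling (2) gives $h_T=\sum_t\phi_t(x_{t-\kappa+1},\dots,x_t)$. Cut an initial part of the sequence into blocks of length $W>2M\kappa$. Within each block, let $K_j$ be the positions $j\kappa<i\le W-j\kappa$, for $0\le j\le M$.

Suppose the input equals $j-1$ on $K_{j-1}$ in block $k$. Raising it to $j$ on $K_j$ changes the state by an increment $\psi_j(k)$. This increment does not depend on the rest of the input, because every window meeting $K_j$ lies in $K_{j-1}$.

Take disjoint sets of blocks $I_0,\dots,I_M$. The *background* input equals $j-1$ on the blocks of $I_j$ for $j\ge1$, and $0$ elsewhere. We modify it using independent fair bits:

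- On each block $k\in I_0$, add the pyramid $\xi_k\sum_{j=1}^M\mathbf 1_{K_j}$.
- On each block $k\in I_j$ with $j\ge1$, add the bump $u_k\mathbf 1_{K_j}$.

The rounded change from the background state is $Y=\sum_{j=1}^MY_j$, where
$$Y_j=\sum_{k\in I_0}\xi_k\psi_j(k)+\sum_{k\in I_j}u_k\psi_j(k).$$
Let $H_j(I)$ be the entropy of the sum of $\psi_j(k)$ over a uniformly random subset of $I$. It is nondecreasing in $I$ and at most $S_0$. The $Y_j$ are independent given $\xi$, so the mutual information satisfies
$$\mathrm I(\xi;Y)\le\sum_{j=1}^M\mathrm I(\xi;Y_j)=\sum_{j=1}^M\big(H_j(I_0\cup I_j)-H_j(I_j)\big).\tag{8}$$
We will make these entropy increments telescope, a device from the study of random walks (Kaimanovich & Vershik, 1983).

### D.3 The Uniform Norm: Part (b)

Take $W=(2M+1)\kappa$ and $R=\lfloor(T/W)^{1/M}\rfloor$. Label the first $R^M$ blocks by $\{1,\dots,R\}^M$ in lexicographic order. Choose a block $k$ uniformly, and put $I_0=\{k\}$. Let $I_j$ contain the blocks that agree with $k$ in their first $j-1$ digits and have a smaller $j$-th digit.

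Let $I_j^+$ be defined in the same way, but allowing an equal $j$-th digit. Then $I_j^+\supset I_0\cup I_j$. As the $j$-th digit of $k$ varies, $H_j(I_j^+)-H_j(I_j)$ telescopes. The mean of the right side of (8) is thus at most $MS_0/R$.

Suppose $R>MS_0$. For some $k$ we have $\mathrm I(\xi;Y)<1$, so the bit $\xi$ is not a function of $Y$. There are then two inputs with the same $Y$, exactly one of which contains the pyramid. Their $\ell_\infty$ distance is $M$.

The sets $I_1,\dots,I_M$ are intervals that cover all blocks before $k$. So both inputs are within $1/2$ of $\Sigma_{3M+1}$. By (7), $M\le C$, a contradiction. Hence $S_0\ge R/M$. ∎

### D.4 Finite $p$: Part (c)

Put $G=\lfloor n/8\rfloor\ge4$ and $r=\max(1,S_0/G)$. Let $M$ be the least positive integer with
$$M^{p-1}>160(2C)^pr.\tag{9}$$
We show that $11M^2r>n/2$. Since $M=O(r^{1/(p-1)})$, this gives $r=\Omega(n^{(p-1)/(p+1)})$. For large $n$ we then have $S_0=rG=\Omega(n^{2p/(p+1)})$, as required.

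Suppose instead that $11M^2r\le n/2$. Put $g=\lceil10Mr\rceil\le11Mr$ and $W=\lceil4M^p\rceil\kappa$. Form $Mg+1$ groups of $G$ consecutive blocks. Since $Mg\le n/2$ and $M\le\sqrt n$, these fit within length $\kappa n^{2+p/2}\le T$, and $M<V$.

**Step 1: Little information survives.** Permute the groups at random. Let $I_0$ be the first group, and split the rest into $M$ batches of $g$ groups. Let $I_j$ consist of the first $g_j$ groups of batch $j$, with $g_j$ uniform in $\{0,\dots,g-1\}$.

Let $e_j(i)$ be the mean of $H_j$ on $i$ random groups. The $j$-th term of (8) has mean
$$\frac1g\sum_{i=0}^{g-1}\big(e_j(i+1)-e_j(i)\big)\le\frac{S_0}{g}.$$
We can therefore fix the sets so that $\mathrm I(\xi;Y)\le G/10$. Equivalently, $H(\xi\mid Y)\ge0.9G$.

**Step 2: A collision.** Let $Z(u)$ be the contribution of the bumps to $Y$. Call $u$ *popular* if its fiber under $Z$ has density at least $\varepsilon=2^{-rG}/10$. A random $u$ is unpopular with probability at most $1/10$.

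There exist $(\xi,u)$ and $(\xi',u')$ with the same $Y$, with $u,u'$ popular, and with $\xi,\xi'$ at Hamming distance at least $G/10$. Otherwise, given $Y$ and popularity, $\xi$ would lie in a Hamming ball of radius $G/10$. Such a ball has at most $2^{0.47G}$ points. This would give $H(\xi\mid Y)\le1+0.1G+0.47G<0.9G$.

**Step 3: Making the noise sparse.** The vector $u$ has $K\le11M^2rG$ bits, and $\ln(1/\varepsilon)\le2rG$. McDiarmid's inequality (1989) states that a function $\varphi$ on $\{0,1\}^K$ that is 1-Lipschitz in Hamming distance satisfies $\Pr[\varphi\le\mathbb E\varphi-t]\le e^{-2t^2/K}$.

Consequently, the mean distance to a set of density at least $\varepsilon$ is at most $\sqrt{K\ln(1/\varepsilon)/2}$. The fibers of $u$ and $u'$ therefore contain points at distance at most
$$\sqrt{2K\ln(1/\varepsilon)}\le7MrG.$$
Replace $u,u'$ by these points, and then clear every bit that equals one in both. The two values of $Y$ remain equal. The resulting inputs $x,x'$ have at most $7MrG$ bumps each.

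**Step 4: Contradiction.** Approximate each input by deleting its bumps and replacing each pyramid by the constant $M$ on its block. This uses at most $Mg+G+1\le n$ pieces, so
$$\sigma_n(x)_p^p,\ \sigma_n(x')_p^p\le7MrGW+2GM\kappa M^p\le8MrGW.$$
On the other hand, $|K_M|\ge W/2$ gives $\|x-x'\|_p^p\ge GWM^p/20$. Now (7) yields $M^{p-1}\le160(2C)^pr$, contradicting (9). ∎

### D.5 Proof of Remark 1

At each dyadic length, apply the Fourier samples of Fact 1 to the vector of block sums of $x$, with $q$ a large multiple of $n\log^2T$. These are $\tilde O(n)$ linear measurements, so a linear layer (2) computes them.

Suppose that distinct inputs $x,x'$ have measurements within $T^{-O(1)}$ of each other, for a large enough exponent. Put $v=x-x'$. Let $g\in\Sigma_{2n}$ be the difference of their best $n$-piece approximations in $\ell_1$.

The sequence $\operatorname{sign}g$ is a signed sum of indicators of dyadic intervals, with at most $4n$ intervals of each length. Fact 1, Cauchy–Schwarz and $\|v\|_1\ge1$ then give $|\langle v,\operatorname{sign}g\rangle|\le\|v\|_1/2$. Hence
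$$\|v\|_1\le\|v-g\|_1+\langle g,\operatorname{sign}g\rangle\le2\|v-g\|_1+\tfrac12\|v\|_1,$$
so $\|v\|_1\le4\big(\sigma_n(x)_1+\sigma_n(x')_1\big)$. Decoding to a consistent input of least $\sigma_n(\cdot)_1$ makes the layer $(n,1,8)$-optimal at precision $O(\log(TV))$. ∎
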